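# False Edges in the Variational Restoration of Images with Cauchy Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation (TV) denoising with a strictly convex data term creates no edges. We ask whether this remains true for the nonconvex TV model for Cauchy noise of scale $\gamma$. It does for signals, but not for planar images. Continuous images of contrast at most $\gamma$ are restored without edges. For every larger contrast and every sufficiently large fidelity weight $\lambda$, there are smooth images all of whose global minimizers jump on a set of positive length. These false edges form at corners, lie near an explicit circular arc, and survive uniformly small perturbations of the image. Within a class of smooth, symmetric, unimodal noise laws, the TV model never creates edges from continuous data if and only if the law is log-concave. Finally, on the whole plane, the highest false edge that the Cauchy model can create from a compactly supported image with Lipschitz constant $L$ has height $\gamma\exp((1+o(1))L/\lambda)$ as $L/\lambda\to\infty$. There is none if $L\le\lambda/400$.

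**Key words.** Cauchy noise, image denoising, jump set, nonconvex data fidelity, total variation regularization.

**AMS subject classifications.** 68U10, 94A08, 49N60, 49Q20

## 1. Introduction.

Edges carry much of the information in an image, so a denoising method should not invent them. For Gaussian noise, the TV model of Rudin, Osher and Fatemi [14] meets this requirement. Impulsive noise calls for a different data term. For Cauchy noise, with density $\gamma/(\pi(\gamma^2+v^2))$, Sciacchitano, Dong and Zeng [16] proposed to restore an image $f$ on $\Omega\subset\mathbb R^2$ by solving

$$\inf_{u\in BV(\Omega)}\int_\Omega|Du|+\frac\lambda2\int_\Omega\log\big(\gamma^2+(u-f)^2\big)\,dx. \tag{1.1}$$

Because this problem is not convex, they also introduced

$$\inf_{u\in BV(\Omega)}\int_\Omega|Du|+\frac\lambda2\Big(\int_\Omega\log\big(\gamma^2+(u-f)^2\big)\,dx+\mu\|u-u_0\|_2^2\Big), \tag{1.2}$$

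where $u_0$ is the median-filtered image. This model is strictly convex when $8\mu\gamma^2\ge1$. Later work returned to (1.1) and developed algorithms for it [11, 13].

The edges of minimizers are well understood for convex data terms. Caselles, Chambolle and Novaga [4] proved that the model of [14] creates no new jumps, and Valkonen [17] extended this to other regularizers. Chambolle and Łasica [6] proved it for every strictly convex $C^1$ fidelity, with bounded data and solutions. New jumps are known to arise for the $L^1$ fidelity with discontinuous data [7], and for suitably weighted or anisotropic TV [9]. Filters for Cauchy noise are studied in [10], but we know of no study of the edges created by (1.1). We therefore ask:

*Can the Cauchy model put an edge into a smooth image? If so, when, where, and how high?*

We call a jump of the minimizer a *false edge* if it occupies a set of positive length in an open region where $f$ is continuous. The *contrast* of $f$ is $\sup f-\inf f$. Our answers are the following.

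- **When.** False edges arise from some smooth image of contrast $h$, for large $\lambda$, exactly when $h>\gamma$ (Theorem 4.3). Among the symmetric alpha-stable laws, only the Gaussian gives a model that never creates them. For small filter windows, the condition $8\mu\gamma^2\ge1$ is also the exact threshold for (1.2) (Corollary 4.4).
- **Where.** For large $\lambda$, every corner of contrast $h>\gamma$ is cut off by a false edge near an explicit circular arc. This persists when the corner is smoothed on a scale small compared with $1/\lambda$ (Theorem 4.2). For $h=10\gamma$, the false edge carries about 97% of the contrast.
- **How high.** On the whole plane, the largest height obtainable from compactly supported $L$-Lipschitz data is $\gamma\exp((1+o(1))L/\lambda)$ as $L/\lambda\to\infty$ (Theorem 5.1).

These statements concern global minimizers, so the effect is not a failure of an algorithm.

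Convergence in $L^1$ cannot distinguish a jump from a steep ramp. The main step is to find a quantity that is carried by the jump set and still passes to the limit along minimizers. It is modeled on the entropy dissipation of a scalar conservation law, and our jump conditions are analogues of the Rankine–Hugoniot and Oleinik conditions [8]. We also borrow the almost minimality of level sets [1, 4], the continuity of their normals [5], and the calibration of convex sets by inscribed discs [2].

Section 2 fixes the class of noise models. Section 3 derives the jump conditions and their stability. Section 4 treats corners and proves the thresholds, Section 5 determines the largest height, and Section 6 concludes.

## 2. Noise modeling.

Noise with density $p$ leads to the data term $\rho(u-f)$, where $\rho=\log(p(0)/p)$. Throughout we assume:

**(A)** $\rho\in C^2(\mathbb R)$ is even, $\rho(0)=0$, $\rho''(0)>0$, $\rho'>0$ on $(0,\infty)$, and $\rho$ is affine on no interval.

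For Cauchy noise,

$$\rho_\gamma(r)=\frac12\log\Big(1+\frac{r^2}{\gamma^2}\Big),\qquad \rho_\gamma'(r)=\frac r{\gamma^2+r^2},\qquad \rho_\gamma''(r)=\frac{\gamma^2-r^2}{(\gamma^2+r^2)^2}. \tag{2.1}$$

Every symmetric alpha-stable density is smooth and is a scale mixture of Gaussians [15]. It is therefore analytic with negative derivative on $(0,\infty)$, and $p''(0)<0$, so (A) holds. For $\alpha<2$ the tails are polynomial, so $\rho$ is not convex.

Except in Section 5, $\Omega$ is a bounded connected Lipschitz domain. For bounded $f$ and $k$ we consider

$$\mathcal E(u;\Omega)=\int_\Omega|Du|+\int_\Omega G(x,u)\,dx,\qquad G(x,t)=\lambda\big(\rho(t-f(x))+k(x)t\big), \tag{2.2}$$

and we write $g=\partial_tG$. Up to constants, (1.1) is the case $\rho=\rho_\gamma$, $k=0$. Model (1.2) is the case $\rho(r)=\rho_\gamma(r)+\mu r^2/2$, $k=\mu(f-u_0)$.

For $k=0$, truncation and the direct method show that minimizers exist and that all of them satisfy $\inf f\le u\le\sup f$, as in [16]. The same holds for (1.2), with any interval containing the ranges of $f$ and $u_0$. We use standard facts on $BV$ functions from [3].

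A bounded $u\in BV_{\rm loc}(V)$ is a *local minimizer* in an open set $V$ if no bounded, compactly supported perturbation lowers its energy. The perturbation need not be small. Replacing $u$ by a bounded $v\in BV_{\rm loc}(V)$ inside a disc $B_r\Subset V$ gives, for each center and almost every $r$,

$$\mathcal E(u;B_r)\le\mathcal E(v;B_r)+\int_{\partial B_r}|u-v|\,d\mathcal H^1. \tag{2.3}$$

In one dimension, nonconvexity does no harm.

**Proposition 2.1.** *If $\Omega$ is an interval, $k=0$ and $f$ is continuous, then every minimizer of (2.2) is continuous.*

*Proof.* Suppose, by symmetry, that $u(x_0-)<u(x_0+)$. Then $u(x_0+)>f(x_0)$ or $u(x_0-)<f(x_0)$. In the first case, subtract a small constant from $u$ on a short interval $(x_0,x_0+\delta)$. The total variation does not increase and the data term strictly decreases. In the second case, add a small constant on $(x_0-\delta,x_0)$. ∎

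## 3. Jumps in the variational model.

In this section $u$ is a local minimizer in $V\subset\mathbb R^2$ with $|u|\le M$, and $E_t=\{u>t\}$. Let $\Lambda$ bound $|g|$ on $V\times[-M-1,M+1]$.

### 3.1. Level lines.

A set $E$ is a *$\Lambda$-minimizer* if $P(E;B)\le P(F;B)+\Lambda|E\triangle F|$ whenever $E\triangle F\Subset B\Subset V$ and $B$ is a disc. Here $P$ denotes perimeter.

**Lemma 3.1.** *Every $E_t$ is a $\Lambda$-minimizer. If $g(x,s)\ge0$ for all $s\ge t$ and all $x\in B_{r_1}\Subset V$, then*

$$P(E_t;B_r)\le\mathcal H^1(E_t\cap\partial B_r)\quad\text{for a.e. } r<r_1. \tag{3.1}$$

*Proof.* Let $w_\delta=\min((u-t)^+,\delta)$ with $0<\delta<1$. By the coarea formula, $|Du|=|D(u-w_\delta)|+|Dw_\delta|$. Taking $v=u-w_\delta+\delta\chi_F$ in (2.3) gives

$$|Dw_\delta|(B_r)\le\delta P(F;B_r)+\Lambda\int_{B_r}|w_\delta-\delta\chi_F|+\int_{\partial B_r}|w_\delta-\delta\chi_F|.$$

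Divide by $\delta$ and let $\delta\to0$ along a sequence. Since $w_\delta/\delta\to\chi_{E_t}$ pointwise, the first claim follows. For the second, take $F=\emptyset$. The data term then does not increase, so the term with $\Lambda$ can be omitted. ∎

We use the following facts on planar $\Lambda$-minimizers [12, Chapters 21, 26 and 28].

**(R1)** A $\Lambda$-minimizer has an open representative which, near each boundary point, is the epigraph of a $C^1$ function. Its perimeter in a compact subset of $V$ is bounded in terms of that subset and $\Lambda$. By first variation, its curvature is bounded by $\Lambda$, so its boundary is $C^{1,1}$.

**(R2)** Every sequence $F_j$ of $\Lambda$-minimizers is relatively compact in $L^1_{\rm loc}$. If $F_j\to F$, then $F$ is a $\Lambda$-minimizer and the perimeter measures converge weakly. If also $x_j\in\partial F_j$ and $x_j\to x\in V$, then $x\in\partial F$ and the normals at $x_j$ converge to the normal at $x$.

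We use these open representatives. Let $\nu$ be the inner normal of $E_t$, and let $\kappa_t$ be its curvature, positive for a disc. Set

$$u^-(x)=\sup\{t:x\in E_t\},\qquad u^+(x)=\sup\{t:x\in\overline{E_t}\},\qquad J_u=\{u^-<u^+\}.$$

Then $x\in\partial E_t$ whenever $u^-(x)<t<u^+(x)$, and $x\in\partial E_t$ implies $u^-(x)\le t\le u^+(x)$. Nested $C^1$ sets have the same normal at a common boundary point. Hence $J_u$ and $u^\pm$ are the usual jump set and traces, and $J_u$ is covered by countably many level lines.

### 3.2. Jump conditions.

Let $\bar g(x)$ be the mean of $g(x,\cdot)$ over $[u^-(x),u^+(x)]$, or its value if this interval is a point. For $u^-(x)<s<u^+(x)$, define

$$\Delta_s(x)=G(x,s)-G(x,u^-(x))-\bar g(x)\,(s-u^-(x)),$$

and set $\Delta_s(x)=0$ otherwise. This is the height of the graph of $G(x,\cdot)$ above its chord across the jump.

**Theorem 3.2.** *Let $f$ and $k$ be continuous in $V$. Then*

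$$\kappa_t=-\bar g\quad\mathcal H^1\text{-a.e. on }\partial E_t,\ \text{for a.e. }t, \tag{3.2}$$

$$\Delta_s(x)\ge0\quad\text{for all }s,\ \text{for }\mathcal H^1\text{-a.e. }x\in J_u. \tag{3.3}$$

*Proof.* We first write the level lines as graphs. Let $x_0\in V$ be a limit of points $x_j\in\partial E_{t_j}$. By (R2), along a subsequence $E_{t_j}$ converges to a $\Lambda$-minimizer with $x_0$ on its boundary, and the normals converge. Any two such limit sets are nested, so they have the same normal at $x_0$.

Choose coordinates $(\xi,y)$ in which $x_0=0$ and this normal is $(0,1)$. For small $\delta$, with $I=(-\delta,\delta)$, all level lines satisfy $|\nu_1|\le\nu_2/10$ in $Q=I\times(-2\delta,2\delta)$. Each therefore meets each vertical segment of $Q$ at most once.

Let $T$ be the interval of levels whose lines meet $\{0\}\times(-\delta,\delta)$. For $t\in T$,

$$E_t\cap Q=\{y>\phi(\xi,t)\},$$

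where $\phi$ is defined on $I\times T$, is nondecreasing in $t$, and satisfies $|\phi_\xi|\le1/10$. No other level line meets $Q'=I\times(-\delta/2,\delta/2)$. Countably many such boxes cover all level lines, so it suffices to work in $Q'$.

Take $0\le\zeta\in C_c^\infty(Q')$ and set $\Phi(\xi,y)=(\xi,y+\tau\zeta(\xi,y))$. For small $\tau>0$ we have $\Phi(E_t)\subset E_t$ for all $t$. We may thus replace $E_t$ by $\Phi(E_t)$ for $t>s$ only. The resulting sets are the level sets of the competitor

$$\min(u,s)+(u\circ\Phi^{-1}-s)^+.$$

Compute its energy by the coarea and layer-cake formulas and differentiate at $\tau=0$. With $e(\xi,t)=\kappa_t+g(\cdot,t)$ evaluated at $(\xi,\phi(\xi,t))$, minimality gives

$$\int_I\int_{T\cap(s,\infty)}e(\xi,t)\,\zeta(\xi,\phi(\xi,t))\,dt\,d\xi\le0. \tag{3.4}$$

For $s<-M$ all levels move and both signs of $\tau$ are allowed, so equality holds.

Now use products $\zeta=\zeta_1(\xi)\zeta_2(y)$, with $\zeta_2$ and $s$ in countable dense families. For a.e. $\xi$, the image of the measure $e(\xi,t)\chi_{\{t>s\}}dt$ under $\phi(\xi,\cdot)$ is nonpositive on $(-\delta/2,\delta/2)$ for all $s$. It vanishes there for $s<-M$.

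The nontrivial fibers of $\phi(\xi,\cdot)$ over this interval are the jump intervals $(u^-,u^+)$, up to endpoints. Off these fibers the map is injective, so $e=0$ almost everywhere there. On each of them,

$$\int_{u^-}^{u^+}e\,dt=0,\qquad\int_s^{u^+}e\,dt\le0\quad(u^-<s<u^+).$$

Two $C^{1,1}$ graphs have equal curvature almost everywhere on their coincidence set. By Fubini's theorem, for a.e. $\xi$, the curvature $\kappa_t$ is a.e. constant in $t$ on each fiber. The first relation identifies this constant as $-\bar g$, which proves (3.2). The second becomes $\Delta_s=\int_s^{u^+}(\bar g-g)\,dt\ge0$, which proves (3.3). ∎

The sum of (3.3) at two levels symmetric about the middle of the jump appears, for convex fidelities, in the proof of [6, Theorem 3.1].

For $k=0$, condition (3.3) and assumption (A) force both traces to lie strictly on the same side of $f$. Hence $\bar g\ne0$, and a false edge has nonzero curvature almost everywhere. This explains why signals have none.

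### 3.3. Stability of jumps.

**Proposition 3.3.** *Let $f_j\to f$ and $k_j\to k$ uniformly in $V$, all bounded and continuous. Let $u_j$ and $u$ be uniformly bounded local minimizers for these data, with $u_j\to u$ in $L^1_{\rm loc}(V)$. Then, for every $s$ and every $X\in C_c^1(V;\mathbb R^2)$,*

$$\int_{J_{u_j}}\Delta_s^j\,X\cdot\nu_j\,d\mathcal H^1\longrightarrow\int_{J_u}\Delta_s\,X\cdot\nu\,d\mathcal H^1.$$

*Proof.* The tangential divergence satisfies $\int_{\partial E_t}\operatorname{div}_\tau X=-\int_{\partial E_t}\kappa_tX\cdot\nu$. On $\partial E_t\setminus J_u$ we have $\bar g(x)=g(x,t)$. Therefore (3.2) and Fubini's theorem give

$$\int_s^\infty\!\!\int_{\partial E_t}\big(\operatorname{div}_\tau X-g(x,t)X\cdot\nu\big)\,d\mathcal H^1dt=\int_{J_u}\Delta_s\,X\cdot\nu\,d\mathcal H^1. \tag{3.5}$$

The same identity holds for $u_j$. For all but countably many $t$, the sets $\{u_j>t\}$ converge to $E_t$. The inner integrals on the left then converge by (R2), and they are uniformly bounded by (R1). Dominated convergence finishes the proof. ∎

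## 4. False edges at a corner.

### 4.1. An explicit solution.

Let $W$ be an open wedge with vertex $0$ and opening $\theta\in(0,\pi)$. In this subsection $\lambda=1$, $k=0$ and $f=h\chi_W$, with $h>0$.

Let $x_c$ be the center of the unit disc inscribed in $W$. Let $\Gamma_1$ be the open arc of its boundary that joins the two tangency points and faces the vertex. The arcs $\Gamma_R=R\,\Gamma_1$ have length $(\pi-\theta)R$ and foliate $W$. Define $R(x)$ by $x\in\Gamma_{R(x)}$. This function is smooth, homogeneous of degree one, and comparable to $|x|$.

Put $\varphi(t)=\rho(h-t)$. Define $U=0$ outside $W$, and

$$U(x)=\text{the smallest minimizer on }[0,h]\text{ of }\ t\mapsto\varphi(t)+\frac t{R(x)},\qquad x\in W. \tag{4.1}$$

If $R<R'$, every minimizer for $R$ is at most every minimizer for $R'$. So $U$ is a nondecreasing function of $R(x)$, and the minimizer is unique except on countably many arcs.

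**Lemma 4.1.** *Let $M\ge h$. There are a locally integrable function $\mathcal D\ge0$ on $\mathbb R^2\times[-M,M]$ and constants $c,r_0>0$ such that, for all $v\in BV_{\rm loc}(\mathbb R^2)$ with $|v|\le M$ and a.e. $r$,*

$$\mathcal E(v;B_r)-\mathcal E(U;B_r)\ge\int_{B_r}\mathcal D(x,v)\,dx-\int_{\partial B_r}|v-U|\,d\mathcal H^1, \tag{4.2}$$

*where $B_r=B_r(0)$. For a.e. $x$, the function $\mathcal D(x,\cdot)$ vanishes only at $U(x)$, and $\mathcal D(x,t)\ge c|t-U(x)|^2$ if $|x|\ge r_0$. In particular, $U$ is a local minimizer in $\mathbb R^2$.*

*Proof.* Define the unit vector field

$$z(x)=x_c-\frac x{R(x)}\ \text{ in }W,\qquad z=-\nabla\operatorname{dist}(\cdot,W)\ \text{ outside }\overline W.$$

It extends continuously to $\mathbb R^2\setminus\{0\}$ and equals the inner normal on the sides of $W$. Thus $q=-\operatorname{div}z$ has no singular part. In $W$, Euler's identity $x\cdot\nabla R=R$ gives $q=1/R$. Outside $W$, $q$ equals $0$ or $1/|x|$. So $0\le q\in L^1_{\rm loc}$.

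Up to null sets, the nontrivial level sets of $U$ have the form $\{x\in W:R(x)>R_t\}$. Their inner normal is $z$, so $z\cdot DU=|DU|$ by the coarea formula.

Let $\bar t$ denote the projection of $t$ onto $[0,h]$. We have $|Dv|\ge|D\bar v|\ge z\cdot D\bar v$ and $|\bar v-U|\le|v-U|$. Integration by parts now gives (4.2), with

$$\mathcal D(x,t)=\big[\rho(t-f)-\rho(\bar t-f)\big]+\big[\rho(\bar t-f)+q\bar t-\rho(U-f)-qU\big].$$

By (A), $\rho'(r)\ge2cr$ on $[0,M+h]$ for some $c>0$. The first bracket is therefore at least $c|t-\bar t|^2$. Outside $W$, the second is at least $c\bar t^{\,2}$. In $W$ it is nonnegative by (4.1), and for a.e. $x$ it vanishes only when $\bar t=U(x)$.

It remains to prove quadratic growth of the second bracket in $W$ for large $R$. Choose $b\in(0,h)$ with $\rho''\ge\rho''(0)/2$ on $[0,b]$. The function $r\mapsto\rho(r)-r/R$ is uniformly convex on $[0,b]$ and has a nonpositive minimum. For large $R$ it is at least $\rho(b)/2$ on $[b,h]$. It thus grows quadratically away from its minimizer, uniformly in large $R$. ∎

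Suppose now that $\rho$ is not convex on $[0,h]$. Let $(t_1,t_2)$ be a component of the set where $\varphi$ exceeds its convex envelope on $[0,h]$. On this interval the envelope is an affine function $\ell$, and $\ell\le\varphi$ on $[0,h]$. Its slope is negative, say $-1/R_*$.

Both $t_1$ and $t_2$ minimize (4.1) for $R=R_*$. Hence $U$ jumps across $\Gamma_{R_*}$, although $f$ is constant there. Its traces are points where $\varphi=\ell$, with $U^-\le t_1$ and $U^+\ge t_2$.

For Cauchy noise and $h>\gamma$, (2.1) shows that there is a unique $r_*\in(0,\gamma)$ with

$$\rho_\gamma'(r_*)(h-r_*)=\rho_\gamma(h)-\rho_\gamma(r_*).$$

Then $(t_1,t_2)=(0,h-r_*)$ and $R_*=r_*+\gamma^2/r_*$. In $W$,

$$U=\begin{cases}0,&R\le R_*,\\[2pt] h-\frac12\big(R-\sqrt{R^2-4\gamma^2}\big),&R>R_*.\end{cases}$$

For example, $h=10\gamma$ gives $r_*\approx0.25\gamma$. As $h/\gamma\to\infty$, we have $R_*\sim h/\log(h/\gamma)$. At high contrast, a brighter corner therefore loses a larger tip.

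### 4.2. Persistence under smoothing.

The datum $h\chi_W$ has true edges along $\partial W$. We now show that the false edge survives when they are smoothed, whatever the image does far away.

**Theorem 4.2.** *Let $\rho$ satisfy (A) and fail to be convex on $[0,h]$. Fix $W,t_1,t_2,R_*$ as above, $M\ge h$, and $0<\eta<\min\{1,(t_2-t_1)/2\}$. There is $\varepsilon>0$ with the following property for every $\lambda>0$.*

*Let $B=B_{1/(\varepsilon\lambda)}(0)$. Let $f$ and $k$ be bounded by $M$ in $B$, be continuous in $B\cap W$, and satisfy*

$$|f-h\chi_W|+|k|\le\varepsilon\quad\text{on }\{x\in B:\operatorname{dist}(x,\partial W)>\varepsilon/\lambda\}. \tag{4.3}$$

*Then, for every local minimizer $u$ in $B$ with $|u|\le M$, the set*

$$\big\{x\in B\cap W:\ \operatorname{dist}(x,\Gamma_{R_*/\lambda})<\eta/\lambda,\ \ u^-(x)<t_1+\eta,\ \ u^+(x)>t_2-\eta\big\}$$

*has length at least $(1-\eta)(\pi-\theta)R_*/\lambda$.*

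*Proof.* A dilation reduces the statement to $\lambda=1$. Suppose it fails for $f_j,k_j,u_j$, with $\varepsilon_j\to0$.

*Step 1: $u_j\to U$ along a subsequence.* By (2.3) with $v=0$, the sequence is bounded in $BV_{\rm loc}$. Along a subsequence, $u_j\to u$ in $L^1_{\rm loc}(\mathbb R^2)$ and in $L^1(\partial B_r)$ for a.e. $r$. Also $f_j\to h\chi_W$ and $k_j\to0$ in $L^1_{\rm loc}$.

Pass to the limit in (2.3) with $v=U$ and combine the result with (4.2). For a.e. $r\ge r_0$,

$$m(r):=\int_{B_r}\mathcal D(x,u)\,dx\le2\int_{\partial B_r}|u-U|\,d\mathcal H^1\le C\sqrt{r\,m'(r)}.$$

If $m$ were positive somewhere, we would have $(-1/m)'\ge1/(C^2r)$ for almost all large $r$. This is impossible, since $-1/m<0$ and $\int^\infty dr/r$ diverges. Hence $m\equiv0$ and $u=U$.

*Step 2: the defect converges.* Fix $s\in(t_1,t_2)$ and let $\Delta_*=\varphi(s)-\ell(s)>0$. Choose $\zeta\in C_c^\infty(W)$ with $0\le\zeta\le1$, supported in the open $\eta$-neighborhood of $\Gamma_{R_*}$, such that

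$$\sigma:=\int_{\Gamma_{R_*}}\zeta\,d\mathcal H^1>(1-\eta)(\pi-\theta)R_*.$$

Let $C_j=\partial\{u_j>s\}\cap\operatorname{spt}\zeta$. Since $U$ omits the value $s$, we have $\{u_j>s\}\to\{U>s\}$. So (R2) gives $\int_{C_j}\zeta\to\sigma$.

Apply Proposition 3.3 near $\operatorname{spt}\zeta$, with $X=\zeta z$. Since $\Delta_s^j\ge0$ and $z\cdot\nu_j\le1$,

$$\liminf_j\int_{C_j}\Delta_s^j\,\zeta\,d\mathcal H^1\ge\Delta_*\sigma. \tag{4.4}$$

*Step 3: only full jumps can supply this defect.* Let $\delta>0$. By (R2), the level lines of $u_j$ at $-\delta$ and $h+\delta$ miss $\operatorname{spt}\zeta$ for large $j$. Hence, uniformly on $C_j$,

$$-o(1)\le u_j^-\le s\le u_j^+\le h+o(1).$$

For $0\le a\le s\le b\le h$, let $d(a,b)$ be the height of $\varphi(s)$ above the chord of $\varphi$ over $[a,b]$, with $d(s,s)=0$. This function is continuous. Because $\varphi\ge\ell$, it is at most $\Delta_*$. Equality requires $\varphi=\ell$ at both $a$ and $b$, and so $a\le t_1$ and $b\ge t_2$.

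Let $A_j\subset C_j$ be the set where $u_j^-<t_1+\eta$ and $u_j^+>t_2-\eta$. By compactness and the uniform convergence of the data on $\operatorname{spt}\zeta$, there is $c>0$ such that

$$\Delta_s^j\le\Delta_*-c\,\chi_{C_j\setminus A_j}+o(1)\quad\text{on }C_j.$$

Together with (4.4), this gives $\int_{C_j\setminus A_j}\zeta\to0$. Therefore $\liminf\mathcal H^1(A_j)\ge\sigma$, a contradiction. ∎

For $k=0$, we may add a constant to the data or reverse its sign, and $M$ can be chosen independently of $\lambda$. Thus, in any bounded image, each bright or dark polygonal corner between two constant gray levels differing by more than $\gamma$ produces a false edge in (1.1) for all large $\lambda$.

### 4.3. Sharp thresholds.

**Theorem 4.3.** *Let $\rho$ satisfy (A), let $k=0$ and let $h>0$.*

1. *If $\rho$ is convex on $[0,h]$, then $\mathcal H^1(J_u)=0$ for every $\lambda$, every continuous $f$ of contrast at most $h$, and every minimizer $u$.*
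2. *Otherwise, for every sufficiently large $\lambda$ there is $f\in C^\infty(\overline\Omega)$ of contrast $h$ such that every minimizer has $\mathcal H^1(J_u)>0$. The same holds for all continuous data in a uniform neighborhood of $f$, of radius independent of $\lambda$.*

*In particular, the threshold for (1.1) is $h=\gamma$. Under (A), the model never creates edges from continuous data if and only if the noise is log-concave. Among symmetric alpha-stable laws, this holds only for $\alpha=2$.*

*Proof.* In the first case $\rho$ is strictly convex on $[-h,h]$, and this interval contains $u^\pm-f$. A jump would have $\Delta_s<0$, contrary to (3.3). This half is essentially the convex result of [4, 6].

In the second case, place the origin in $\Omega$ and take $\varepsilon\le1$ from Theorem 4.2 with $M=h+1$. For large $\lambda$, the disc $B$ lies in $\Omega$. Let $f$ be the mollification of $h\chi_W$ at radius $\varepsilon/(2\lambda)$. Every continuous datum within $\varepsilon$ of $f$ satisfies (4.3), and its minimizers are bounded by $M$. ∎

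We turn to (1.2). For bounded continuous $f$ on $\mathbb R^2$, let $u_0(x)$ be the median of $f$ over $B_\varrho(x)$. The median is unique because the disc is connected. It is continuous in $x$, since $|u_0(x)-u_0(y)|\le\sup_{B_\varrho(0)}|f(x+\cdot)-f(y+\cdot)|$.

**Corollary 4.4.** *If $8\mu\gamma^2\ge1$, model (1.2) creates no false edge from continuous data. If $8\mu\gamma^2<1$, there are $\lambda_0,c>0$ such that, whenever $\lambda\ge\lambda_0$ and $\lambda\varrho\le c$, some smooth image has a false edge in every minimizer.*

*Proof.* The minimum of $\rho_\gamma''$ is $-1/(8\gamma^2)$, attained only at $\pm\sqrt3\gamma$. If $8\mu\gamma^2\ge1$, then $G(x,\cdot)$ is strictly convex and (3.3) excludes jumps.

Otherwise $\rho_\gamma(r)+\mu r^2/2$ is not convex on $[0,h]$ with $h=2\gamma$. Take $\varepsilon$ from Theorem 4.2 with $M=(1+\mu)h$, and mollify $h\chi_W$ as above. If $\lambda\varrho\le\varepsilon/2$, then $k=\mu(f-u_0)$ vanishes at distance more than $\varepsilon/\lambda$ from $\partial W$. Hence (4.3) holds. ∎

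### 4.4. Noisy data.

An observed image is not continuous. False edges nevertheless persist in the limit of fine pixels, with the threshold doubled. Let $N_n$ be constant on the squares of a grid of mesh $1/n$, with independent centered Cauchy values of scale $\gamma$.

**Proposition 4.5.** *Fix $\lambda$ and $f\in C(\overline\Omega)$, and let $u_n$ minimize (1.1) for the datum $f+N_n$. Almost surely, $(u_n)$ is relatively compact in $L^1(\Omega)$, and each limit point minimizes (1.1) for the datum $f$ with $\gamma$ replaced by $2\gamma$.*

*Proof.* Let $\mathcal F_n(v)=\int_\Omega\rho_\gamma(v-f-N_n)$. For a Cauchy variable $N$ of scale $\gamma$, the Poisson formula gives $\mathbb E\log|N-r+i\gamma|=\log|2i\gamma-r|$. Hence

$$\mathbb E\,\mathcal F_n(v)=\mathcal F(v):=\int_\Omega\rho_{2\gamma}(v-f)\,dx+|\Omega|\log2.$$

For bounded $v$, the variance is $O(n^{-2})$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely $\mathcal F_n\to\mathcal F$ on a countable dense subset of $L^1$. These functionals are uniformly Lipschitz on $L^1$, so the convergence is uniform on compact sets.

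Comparison with $0$ bounds $|Du_n|(\Omega)$ and $\mathcal F_n(u_n)$. If $m_n$ is the mean of $u_n$, Poincaré's inequality then bounds $\|u_n-m_n\|_1$ and $\mathcal F_n(m_n)$. The inequality $\rho_\gamma(a+b)\le\rho_\gamma(a)+\rho_\gamma(b)+\log2$ gives

$$|\Omega|\rho_\gamma(m_n)\le\mathcal F_n(m_n)+\mathcal F_n(0)+|\Omega|\log2.$$

Thus $(u_n)$ is bounded in $BV(\Omega)$. Compactness and lower semicontinuity conclude the proof. ∎

Theorem 4.3 therefore applies to these limits with threshold $2\gamma$.

## 5. The height of a false edge.

We now take $\Omega=\mathbb R^2$, $\rho=\rho_\gamma$, $k=0$, and a Lipschitz datum with compact support. Minimizers exist and lie between $\inf f$ and $\sup f$, as before. Let $h_{\max}(L)$ be the supremum of $\|u^+-u^-\|_{L^\infty(J_u,\mathcal H^1)}$ over all such data with Lipschitz constant at most $L$ and all their minimizers.

**Theorem 5.1.** *There is an absolute constant $C$ such that the following hold.*

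1. *If $L\le\lambda/400$, then the minimizer is unique, $\|u-f\|_\infty<\gamma$, and $h_{\max}(L)=0$.*
2. *If $L\ge\lambda$, then $h_{\max}(L)\le\gamma\exp\big(L/\lambda+C(L/\lambda)^{3/4}\big)$.*
3. *As $L/\lambda\to\infty$, we have $\log(h_{\max}(L)/\gamma)\sim L/\lambda$.*

*Proof.* The substitution $u(x)=\gamma\tilde u(\lambda x/\gamma)$, and likewise for $f$, reduces the problem to $\gamma=\lambda=1$, with $L$ replaced by $L/\lambda$.

*Step 1: a large residual occupies a large area.* Let $w=u-f$ and $M=\|w\|_\infty$. We may assume that $M>0$ and, after changing signs and translating, that $0$ is a Lebesgue point with $w(0)>3M/4$.

Put $t=f(0)+3M/4$ and $r_1=M/(4L)$. In $B_{r_1}$ we have $t-f\ge M/2$, so (3.1) applies. For $a(r)=|E_t\cap B_r|>0$, the isoperimetric inequality gives $2\sqrt{\pi a}\le2a'$. Therefore

$$|\{w>M/2\}\cap B_r|\ge a(r)\ge\pi r^2/4\qquad(r\le r_1). \tag{5.1}$$

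On the other hand, (2.3) with $v=f$ gives

$$|Du|(B_r)+\int_{B_r}\rho(w)\,dx\le L\pi r^2+2\pi rM. \tag{5.2}$$

Letting $r\uparrow r_1$, we obtain $\rho(M/2)\le36L$.

If $L\le1/400$, then $\rho(M/2)\le0.09<\rho(1/2)$, so $M<1$. The data term is strictly convex in this range. This gives uniqueness and, by (3.3), the absence of jumps. Part 1 follows.

*Step 2: the upper bound.* Let $s>0$ be such that $S=\{w>s\}$ has locally finite perimeter. The function $v=\min(u,f+s)-s\chi_S$ equals $f$ on $S$ and $u$ elsewhere. We have

$$|D\min(u,f+s)|+|D\max(u,f+s)|\le|Du|+|\nabla f|\,dx.$$

By locality of the approximate gradient, $|D\max(u,f+s)|\ge|\nabla f|\chi_{S^c}\,dx$. Hence $|Dv|\le|Du|+L\chi_S\,dx+s|D\chi_S|$, and (2.3) yields

$$(\rho(s)-L)\,|S\cap B_r|\le sP(S;B_r)+M\,\mathcal H^1(S\cap\partial B_r).$$

Let $0<\varepsilon\le1$, $\beta=\varepsilon L/M$ and $\omega(x)=e^{-\beta|x|}$. Integrating against $\beta e^{-\beta r}dr$ gives

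$$\big(\rho(s)-(1+\varepsilon)L\big)\int_S\omega\,dx\le s\int\omega\,|D\chi_S|.$$

Set $s_0=e^{(1+2\varepsilon)L}$ and suppose $M>2s_0$. For $s_0\le s\le M/2$, the factor on the left is at least $\varepsilon L$, because $\rho(s)\ge\log s$. By (5.1), $\int_S\omega\ge c(M/L)^2$ with an absolute $c>0$. Dividing by $s$ and using the coarea formula, we obtain

$$\int\omega\,|Dw|\ge c\,\varepsilon\,\frac{M^2}L\log\frac M{2s_0}.$$

Integrating (5.2) with the same weight gives $\int\omega|Du|\le2L\int\omega$. Thus

$$\int\omega\,|Dw|\le3L\int\omega\,dx=\frac{6\pi M^2}{\varepsilon^2L}.$$

It follows that $\log M\le(1+2\varepsilon)L+C\varepsilon^{-3}$, and this also holds if $M\le2s_0$. Choose $\varepsilon=L^{-1/4}$. Since jumps are at most $2M$, part 2 follows.

*Step 3: the lower bound.* Fix $c\in(0,1)$. Let $R_1=3/c$, $R_2=2R_1/(1-c)$ and $A=\{R_1<|x|<R_2+1\}$. Define a radial profile shaped like a crater:

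$$F(x)=\begin{cases}1,&|x|\le R_1,\\ 1+\min(|x|-R_1,\ R_2-|x|),&x\in A,\\ 0,&|x|\ge R_2+1.\end{cases}$$

Then $|\nabla F|=1$ a.e. in $A$. With $K=e^{cL}$, the datum $f(x)=KF(Lx/K)$ has Lipschitz constant $L$. Writing $u(x)=Kv(Lx/K)$, we see that $v$ minimizes

$$\mathcal E_L(v)=\int|Dv|+\int\psi_L(v-F)\,dx,\qquad\psi_L(r)=\frac{\rho(Kr)}L.$$

As $L\to\infty$, $\psi_L\to c$ locally uniformly on $\mathbb R\setminus\{0\}$, and $\psi_L\le c+o(1)$ on bounded sets. Moreover $|\psi_L'(r)|\le1/(L|r|)$.

Every minimizer $v$ is nonnegative and vanishes outside $B_{R_2+1}$. Indeed, its positive level sets have finite measure, and intersecting them with this disc does not increase their perimeter. Doing so lowers the data term unless nothing changes.

Every minimizer is also radial. Discarding the angular part of $Dv$ bounds $\mathcal E_L(v)$ below by the average energy of the radial functions obtained by restricting $v$ to rays. Minimality forces equality, so the angular part vanishes.

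We claim that there is $\eta>0$ such that, for large $L$, every minimizer jumps by at least $\eta$ across some circle. Otherwise there are $L_j\to\infty$ and minimizers $v_j$ whose jumps are at most $\eta_j\to0$.

The level lines of $v_j$ are circles of radius at most $R_2+1$. By (3.2), $|\bar g|\ge1/(R_2+1)$ on the lines of almost every level. The bound on $\psi_L'$ shows that $[v_j^-,v_j^+]$ then contains a value within $(R_2+1)/L_j$ of $F$. Therefore, for a.e. $t$,

$$|t-F|\le\eta_j+\frac{R_2+1}{L_j}\quad\text{on }\partial\{v_j>t\}. \tag{5.3}$$

Compare $v_j$ with $\chi_{B_{R_1}}$. The energies are bounded, so along a subsequence $v_j\to v$ in $L^1$ and almost everywhere. Lower semicontinuity and Fatou's lemma give

$$\int|Dv|+c\,|\{v\ne F\}|\le c|A|+2\pi R_1. \tag{5.4}$$

Since $|Dv|\ge|\nabla F|\chi_{\{v=F\}}\,dx$, the left side is at least

$$c|A|+(1-c)\,|A\cap\{v=F\}|+c\,|B_{R_1}\cap\{v\ne F\}|. \tag{5.5}$$

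For $t\in(0,1)$, the set $\{F=t\}$ is a single circle. By (5.3), for almost every such $t$ the set $\{v>t\}$ is either empty or equal to $\{F>t\}$, up to null sets. There are two cases.

- If one of these sets is empty, then $v\ne F$ a.e. in $B_{R_1}$. So (5.5) is at least $c|A|+c\pi R_1^2=c|A|+3\pi R_1$.
- If none is empty, then $v=F$ a.e. on $\{R_2<|x|<R_2+1\}$. So (5.5) is at least $c|A|+2\pi(1-c)R_2=c|A|+4\pi R_1$.

Both contradict (5.4), which proves the claim. Hence $h_{\max}(L)\ge\eta e^{cL}$ for large $L$. Since $c<1$ was arbitrary, part 3 follows from this and part 2. ∎

Steps 1 and 2 use only that $u$ is a bounded local minimizer in the plane for bounded Lipschitz data. By even reflection, the bounds in parts 1 and 2 therefore also hold on every rectangle.

## 6. Conclusion.

The Cauchy model can turn a smooth planar image into one with a sharp edge. Contrast greater than $\gamma$ is necessary, and at a sufficiently sharp corner it is sufficient for large $\lambda$. On the whole plane, the possible height of the edge grows exponentially with the slope of the image, at the exact rate $1/\lambda$. The quadratic penalty of [16], introduced to obtain uniqueness, also removes these edges, and for small filter windows no smaller weight does so.

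All results concern denoising in the continuum. We have not treated blur, or the stationary points returned by local algorithms. The constant $1/400$ in Theorem 5.1 is not optimized, and the exact slope at which false edges first appear remains open.
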